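# Tight bounds for approximating the gain ratio of a graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral partitioning rounds an eigenvector to a vector with entries in $\{0,\pm1\}$. When the eigenvalue $\varepsilon$ is small, Trevisan's rounding retains a value of $e^{-O(1/\varepsilon)}$. Bhaskara, Charikar, Manokaran and Vijayaraghavan gave instances on which no vector retains more than $e^{-\Omega(\varepsilon^{-1/4})}$. We close this gap: the answer is $\exp(-(c_0+o(1))/\sqrt\varepsilon)$, with $c_0=2.082\ldots$

We also settle the computational question for signed graphs. If the discrete optimum is at least $\varepsilon$, a solution of value $\exp(-(c_1+o(1))/\sqrt\varepsilon)$ can be found in polynomial time, with $c_1=1.007\ldots$ Improving this constant is NP-hard. One step in the lower bounds applies a moment inequality that Tzeng et al. (2022) used to analyze randomized SVD.

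## 1 INTRODUCTION

Many graph algorithms compute a leading eigenvector and then turn it into a discrete solution. This paper determines how much must be lost in the second step when the eigenvalue is small.

Let $A$ be a symmetric matrix with zero diagonal and degrees $d_i=\sum_j|A_{ij}|>0$, and let $D=\operatorname{diag}(d_i)$. We study
$$
g(A)=\max_{x\in\{0,\pm1\}^n\setminus\{0\}}\frac{x^TAx}{x^TDx}. \tag{1}
$$
The same maximum over $\mathbb R^n\setminus\{0\}$ is an eigenvalue, denoted $\lambda(A)$. The ratio appears under several names.

**(1)** If $-A$ is the adjacency matrix of a graph, $g(A)$ is the *gain ratio*, which drives the spectral Max-Cut-Gain algorithm of Trevisan (2009). **(2)** For general $A$, it is the *Normalized QP-Ratio* problem of Bhaskara et al. (2012). **(3)** On regular signed graphs it equals, up to scaling, their *QP-Ratio* objective $x^TAx/x^Tx$. This is also the *polarity* used to detect two conflicting groups (Bonchi et al., 2019).

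Two basic questions have remained open. How small can $g(A)$ be when $\lambda(A)\ge\varepsilon$? What value can be found in polynomial time when $g(A)\ge\varepsilon$? The best guarantee for both was $e^{-O(1/\varepsilon)}$. Even a constant-factor approximation had not been ruled out under $\mathrm P\ne\mathrm{NP}$.

We answer both questions in terms of the constants
$$
c_0=\pi\max_{t>0}\frac{t}{\sqrt{2+e^t+e^{-t}}}=2.082\ldots,\qquad
c_1=\pi\max_{t>0}\frac{t}{\sqrt{3+e^{2t}}}=1.007\ldots \tag{2}
$$
The maxima are attained at $t\approx2.399$ and $t\approx1.247$.

A single rounding algorithm obtains $\Omega(\varepsilon^4)e^{-c_0/\sqrt\varepsilon}$ from an eigenvector, and $\Omega(\varepsilon^4)e^{-c_1/\sqrt\varepsilon}$ from a semidefinite relaxation (Theorem 1). The order $1/\sqrt\varepsilon$ is optimal for both questions, already on unweighted graphs without signs (Theorem 2). The constant $c_0$ is optimal on such graphs, and $c_1$ is optimal on signed graphs unless $\mathrm P=\mathrm{NP}$ (Theorem 3).

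One step in our lower bounds (Proposition 1) uses an inequality of Tzeng et al. (2022). They write the Rayleigh quotient after $q$ power iterations as a ratio of consecutive moments. A chain of Cauchy–Schwarz inequalities then shows that even a tiny initial projection length yields a useful quotient. We use the chain in the opposite direction: a quotient bounded away from 1 forces the initial quantity to be exponentially small in $q$.

For us that quantity is $\|z\|_2^2/\|z\|_1$, which measures how well $z\in[-1,1]^n$ can be rounded. Our instances lay out an iteration in layers, and they force a constant gap in the quotient for $q=\Theta(1/\sqrt\varepsilon)$. This gives the order of the exponent. A tangent test function on the same instances gives the leading constant.

## 2 RELATED WORK

Trevisan (2009) proved $g(A)\ge e^{-O(1/\lambda(A))}$ and conjectured a bound of order $\lambda/\ln(1/\lambda)$. This would have matched the guarantee of Charikar and Wirth (2004) for $\pm1$ vectors, which is optimal under the Unique Games Conjecture (Khot and O'Donnell, 2009). Bhaskara et al. (2012) refuted Trevisan's conjecture with graphs satisfying $g\le e^{-\Omega(\lambda^{-1/4})}$.

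For QP-Ratio, the same authors gave an $\tilde O(n^{1/3})$-approximation and ruled out a PTAS. They excluded constant factors under a hypothesis on random $k$-AND formulas, or a ratio version of Unique Games. They pointed to NP-hardness as beyond the available techniques, as it then was for uniform sparsest cut. A recent preprint treats the latter problem (OpenAI, 2026), and we do not use it. Bonchi et al. (2019) and Tzeng et al. (2022) bound the loss in rounding for polarity in terms of $n$, and do not consider the questions above.

Several of our tools come from elsewhere.

- Rounding with a smooth window is a form of IMS localization (Cycon et al., 1987). Truncating random projections follows Charikar and Wirth (2004).
- Storing an iteration in layers resembles Kitaev's clock construction (Kitaev et al., 2002).
- The sine and tangent are the extremal functions in the problem of minimizing Fisher information on an interval (Bickel, 1981).
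- Appendices B and C combine smooth label cover (Khot, 2002), the nonnegative tensorization of Dinur and Steurer (2014), and the decoding and central-limit arguments of Guruswami et al. (2012) and Briët et al. (2015).

## 3 PRELIMINARIES

A *signed graph* is a symmetric matrix with zero diagonal and entries in $\{0,\pm1\}$. It is an *ordinary graph* if its entries lie in $\{0,-1\}$, so that $g$ is Trevisan's gain ratio.

We will also allow diagonal entries. A *template* is any symmetric matrix with no zero row, with degrees $d_i=\sum_j|A_{ij}|$. For a template, set
$$
g_A(z)=\frac{z^TAz}{\sum_id_i|z_i|},\qquad g(A)=\sup_{z\in[-1,1]^n\setminus\{0\}}g_A(z).
$$
Scaling $z$ toward zero shows that $g(A)\ge0$. For zero diagonal, this definition agrees with (1) by the following form of Bernoulli rounding.

**Lemma 1** (cf. Bhaskara et al., 2012). *Let $A$ have zero diagonal. Given $z\in[-1,1]^n$ with $g_A(z)>0$, one can find in polynomial time a nonzero $x\in\{0,\pm1\}^n$ with $g_A(x)\ge g_A(z)$.*

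*Proof.* Scale $z$ so that $\|z\|_\infty=1$, which can only increase $\gamma=g_A(z)$. With signs fixed, $z^TAz-\gamma\sum_i d_i|z_i|$ is affine in each $|z_i|$. Move each fractional $|z_i|$ to 0 or 1 without decreasing this expression. ∎

On a finite set with positive masses $\mu$, we write $\|z\|$ and $\|z\|_1$ for the norms of $L^2(\mu)$ and $L^1(\mu)$.

**Definition 1** (Scale). *The scale of a nonzero $z$ is the random variable $S=\ln|z_i|$, where $i$ is drawn with probability $\mu_iz_i^2/\|z\|^2$.*

Thus $\|z\|_1/\|z\|^2=\mathbb E e^{-S}$. The next lemma is the inequality behind Theorem 1 of Tzeng et al. (2022), applied to a diagonal matrix.

**Lemma 2** (Tzeng et al., 2022). *For every nonzero $z$ and integer $q\ge1$,*
$$
\frac{\|z\|^2}{\|z\|_1}\le R^{2q},\qquad\text{where } R=\mathbb E e^{S/(2q)}.
$$

*Proof.* Let $m_j=\sum_i\mu_i|z_i|^{1+j/(2q)}$. By Cauchy–Schwarz, $m_{j+1}/m_j$ is nondecreasing in $j$. Hence $m_{2q}/m_0\le(m_{2q+1}/m_{2q})^{2q}$. ∎

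Here $R$ is the Rayleigh quotient of $\operatorname{diag}(|z|^{1/(2q)})$ after $q$ power iterations from $|z|^{1/2}$.

Finally, templates can be converted to graphs. The proof is in Appendix A.

**Lemma 3.** *Let $A$ be a rational template.*

1. *For every integer $s\ge1$, there is a regular signed graph $G$ with $\lambda(G)\ge\lambda(A)$ and $g(A)\le g(G)\le g(A)+2/s$. It is ordinary if $A$ has no positive entry.*
2. *There is a rational template $A'$ with no positive entry and $g(A')=g(A)/2$.*

*Suppose $s$ is fixed, the entries of $A$ lie in a fixed finite set, and each row has boundedly many nonzero entries. Then both constructions take polynomial time and preserve the latter two properties.*

## 4 ROUNDING AND ITS LIMITS

The algorithm takes a matrix $A$ with zero diagonal, a number $0<\varepsilon\le1$, a parameter $\sigma\in\{0,1\}$, and a matrix $X$ such that
$$
X\succeq0,\qquad \sum_id_iX_{ii}=1,\qquad \sum_{i,j}A_{ij}X_{ij}\ge\varepsilon,\qquad\text{and, if }\sigma=1,\quad |X_{ij}|\le X_{ii}\ \ \forall i,j. \tag{3}
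$$
If $\lambda(A)\ge\varepsilon$, a leading eigenvector gives a rank-one solution for $\sigma=0$. If $g(A)\ge\varepsilon$, an optimal $x$ shows that (3) is feasible for $\sigma=1$, via $X=xx^T/x^TDx$. A solution can then be found by semidefinite programming. The last constraint in (3) is due to Bhaskara et al. (2012). As usual, we suppress arbitrarily small numerical errors.

Coordinates with $X_{ii}=0$ are set to zero and ignored.

**Algorithm 1:** $\mathsf{WindowRound}(A,X,\varepsilon,\sigma)$

1. Write $X_{ij}=e^{s_i+s_j}\langle u_i,u_j\rangle$ with unit vectors $u_i$. Set $W=c_\sigma\sqrt{2+1/\varepsilon}$ and $M=24/\varepsilon^2$.
2. Let $r$ range over a polynomial-size space of 4-wise independent signs. Set $\zeta_i=\langle u_i,r\rangle$ and $\xi_i=\zeta_i\mathbf 1[|\zeta_i|\le M]$.
3. For $\tau\in\mathbb R$, define $z(r,\tau)\in[-1,1]^n$ by
$$z_i=\frac{\xi_i}{M}\,e^{s_i-\tau-W}\sin\frac{\pi(s_i-\tau)}{W}\;\mathbf 1[0\le s_i-\tau\le W].$$
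4. Choose $(r,\tau)$ maximizing $g_A(z)$, and round $z$ by Lemma 1.

Step 4 takes polynomial time. For fixed $r$ there are at most $2n$ breakpoints in $\tau$. Between them, $g_A(z)$ is $e^{-\tau}$ times a ratio of trigonometric polynomials of degree at most two in $\pi\tau/W$. Its critical points are therefore given by a polynomial equation of constant degree.

### 4.1 Analysis of WindowRound

**Theorem 1.** *If $X$ satisfies (3), Algorithm 1 returns $x\in\{0,\pm1\}^n$ with*
$$g_A(x)=\Omega(\varepsilon^4)\,e^{-c_\sigma/\sqrt\varepsilon}.$$

*Proof.* Let $h(s)=\sqrt{2/W}\sin(\pi s/W)$ on $[0,W]$, and $h=0$ elsewhere. Put $\phi(t)=\int h(s)h(s+t)\,ds$. Then $\phi$ is even, $0\le\phi\le1$, and
$$
1-\phi(t)=\tfrac12\|h-h(\cdot+t)\|_2^2\le\tfrac12t^2\|h'\|_2^2=\frac{\pi^2t^2}{2W^2}.
$$
Let $\eta=\varepsilon/(1+2\varepsilon)$, so that $W=c_\sigma/\sqrt\eta$. By (2), the right-hand side is at most $\eta(1+e^{\sigma t}\cosh t)$ for $t\ge0$. Therefore
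$$
|\phi(t)-(1-\eta)|\le\eta\,e^{\sigma t}\cosh t.
$$
For $t=|s_i-s_j|$, we have $|X_{ij}|\le e^{s_i+s_j-\sigma t}$ and $e^{s_i+s_j}\cosh t=(X_{ii}+X_{jj})/2$. It follows that
$$
\sum_{i,j}A_{ij}X_{ij}\phi(s_i-s_j)\ge(1-\eta)\varepsilon-\eta=\frac{\varepsilon^2}{1+2\varepsilon}\ge\frac{\varepsilon^2}{3}. \tag{4}
$$

Since $\mathbb E\zeta_i^4\le3$, we have $\mathbb E(\zeta_i-\xi_i)^2\le3/M^2$. Hence
$$|\mathbb E\xi_i\xi_j-\langle u_i,u_j\rangle|\le2\sqrt3/M\le\varepsilon^2/6.$$
Give the shift $\tau$ the weight $\omega(\tau)=2M^2e^{2(\tau+W)}/W$. Using (4) and $\sum_{i,j}|A_{ij}|e^{s_i+s_j}\le1$,
$$
\mathbb E\int z^TAz\;\omega\,d\tau=\sum_{i,j}A_{ij}\,\mathbb E[\xi_i\xi_j]\,e^{s_i+s_j}\phi(s_i-s_j)\ge\frac{\varepsilon^2}{6}.
$$
For the denominator, $\mathbb E|\xi_i|\le1$ and $W\ge1$ give
$$
\mathbb E\int\sum_id_i|z_i|\;\omega\,d\tau\le\frac{2M}{W}\sum_id_i\int_{-\infty}^{s_i}e^{s_i+\tau+W}d\tau\le2Me^W.
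$$
Some $(r,\tau)$ therefore has $g_A(z)\ge\varepsilon^4e^{-W}/288$. Finally, $W\le c_\sigma/\sqrt\varepsilon+c_\sigma$. ∎

The next theorem shows that the order of the exponent cannot be improved.

**Theorem 2.** *There is a constant $c>0$ such that the following hold for every sufficiently small $\varepsilon>0$.*

*(a) Some regular ordinary graph has $\lambda\ge\varepsilon$ and $g\le e^{-c/\sqrt\varepsilon}$.*

*(b) It is NP-hard to distinguish $g\ge\varepsilon$ from $g\le e^{-c/\sqrt\varepsilon}$ on regular signed graphs whose degree is bounded in terms of $\varepsilon$.*

*(c) Statement (b) also holds for ordinary graphs.*

All three parts use the construction below.

### 4.2 Layered instances

**Definition 2** (Step). *A step consists of finite measure spaces $(\Omega_0,\mu_0)$ and $(\Omega_1,\mu_1)$, a linear contraction $K:L^2(\mu_0)\to L^2(\mu_1)$, and a positive semidefinite form $P(f)=\sum_{x,x'}P_{xx'}f_xf_{x'}$ on $L^2(\mu_0)$. Its defect is*
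$$\mathcal E(f)=\|f\|^2-\|Kf\|^2+P(f)\ge0.$$
*Write $(Kf)_y=\sum_xK_{yx}f_x$. The step has load $\Lambda=2+a_1+a_2+a_3$ if, for all $x$ and $y$,*
$$
\sum_x|K_{yx}|\le a_1,\qquad\sum_y\mu_1(y)|K_{yx}|\le a_2\mu_0(x),\qquad\sum_{x'}|P_{xx'}|\le a_3\mu_0(x).
$$

Given a step and $0<\delta<1$, let $L=\lceil2/\delta^2\rceil$. Take the disjoint union of the layers $\Omega_1^\ell\times\Omega_0^{L-\ell}$ for $0\le\ell\le L$, each with its product measure. Call the resulting measure $\mu$.

Let $U$ map layer $\ell<L$ to layer $\ell+1$ by applying $K$ in coordinate $\ell+1$, and let it map layer $L$ to zero. Extend $P$ similarly: apply it in coordinate $\ell+1$ of layer $\ell$, integrate over the other coordinates, and sum over $\ell<L$. Put $\mathcal E(z)=\|z\|^2-\|Uz\|^2+P(z)$. The *layered template* $A$ is defined by
$$
z^TAz=(\delta-2)\|z\|^2+2\langle Uz,z\rangle-P(z)=\delta\|z\|^2-\|z-Uz\|^2-\mathcal E(z). \tag{5}
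$$
Its diagonal entries are at most $-\mu_i$. Together with the definition of load, this gives
$$
\mu_i\le d_i\le\Lambda\mu_i. \tag{6}
$$

**Lemma 4.** *If some $f\ne0$ has $\mathcal E(f)=0$, then $\lambda(A)\ge\delta(1-\delta)/\Lambda$. If moreover $f$ and $Kf$ take values in $\{0,\pm1\}$, the same bound holds for $g(A)$.*

*Proof.* Let $z$ equal $(Kf)^{\otimes\ell}\otimes f^{\otimes(L-\ell)}$ on layer $\ell$. All layers have the same squared norm $N$. Also $P(z)=0$ and $\langle Uz,z\rangle=LN$. Thus $z^TAz=(\delta(L+1)-2)N$, while $z^TDz\le\Lambda(L+1)N$. ∎

To make $g(A)$ small, we need a step that lowers the scale by about $t$ whenever the defect is small. For a bounded function $\psi$, write
$$\Phi_\psi(f)=\int f^2\,\psi(\ln|f|),$$
with integrand zero where $f=0$.

**Definition 3** (Drift). *Let $t\ge1$, $\theta\ge0$ and $C\ge1+t$. A step has drift $(t,\theta,C)$ if*
$$
\big|\Phi_\psi(f)-\Phi_\psi(Kf)-t\,\Phi_{\psi'}(f)\big|\le(\theta\kappa+C\kappa^2)\|f\|^2+C\,\mathcal E(f) \tag{7}
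$$
*for all $f$, all $0<\kappa\le1$, and all $\psi\in C^2(\mathbb R)$ with $|\psi|\le1$, $|\psi'|\le\kappa$ and $|\psi''|\le\kappa^2$.*

For the rest of this subsection, assume that the step has drift $(t,\theta,C)$, and set
$$\nu=\theta+(2C+4)\sqrt\delta.$$

**Lemma 5.** *Suppose $z^TAz>0$. Let $S$ be the scale of $z$, and let $Y=\sqrt\delta\,S/t$. If $\chi\in C^2(\mathbb R)$ satisfies $|\chi|,|\chi'|,|\chi''|\le B$, then*
$$
\mathbb E\chi'(Y)\le2\sqrt{\mathbb E\chi(Y)^2}+B\nu.
$$

*Proof.* Put $\kappa=\sqrt\delta/t$ and $\psi(s)=\chi(\kappa s)/B$.

Inequality (7) holds with $(z,U)$ in place of $(f,K)$. To see this on a layer $\ell<L$, apply (7) in coordinate $\ell+1$ and integrate over the other coordinates. The last layer contributes at most $1+t$ times its squared norm, and that squared norm is a summand of $\mathcal E(z)$.

Let $F(u)=u^2\psi(\ln|u|)$. Away from zero, $F'=u(2\psi+\psi')$ and $|F''|=|2\psi+3\psi'+\psi''|\le6$. So $F'$ is 6-Lipschitz on $\mathbb R$. With $e=z-Uz$, Taylor's formula and Cauchy–Schwarz give
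$$
\Phi_\psi(z)-\Phi_\psi(Uz)\le\int F'(z)\,e+3\|e\|^2\le\Big(2\sqrt{\Phi_{\psi^2}(z)}+\kappa\|z\|\Big)\|e\|+3\|e\|^2.
$$
By (5), both $\|e\|^2$ and $\mathcal E(z)$ are at most $\delta\|z\|^2$. Combining these bounds with (7) and $\kappa\le\sqrt\delta$ yields
$$
t\,\mathbb E\psi'(S)\le2\sqrt\delta\sqrt{\mathbb E\psi(S)^2}+\theta\sqrt\delta+(2C+4)\delta.
$$
Multiply by $B/\sqrt\delta$. ∎

The moment inequality now turns a constant gap into an exponential bound.

**Proposition 1.** *There is an absolute constant $\nu_0>0$ such that $\nu\le\nu_0$ implies*
$$g(A)\le(2/3)^{2q},\qquad q=\big\lfloor t/(4\sqrt\delta)\big\rfloor.$$

*Proof.* Taking $\nu_0\le1$ ensures $q\ge1$. Let $|z|\le1$ and $z^TAz>0$, so that $Y\le0$.

Choose $\chi(y)=e^{2y}-1$ for $y\le0$, extended to a $C^2$ function that is eventually constant. Put $R_0=\mathbb Ee^{2Y}$. Since $\chi^2\le1-e^{2y}$ for $y\le0$, Lemma 5 gives
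$$2R_0\le2\sqrt{1-R_0}+B\nu,$$
where $B$ is an absolute constant. For small $\nu_0$, this forces $R_0\le2/3$.

Since $1/(2q)\ge2\sqrt\delta/t$ and $S\le0$, the quotient $R$ of Lemma 2 is at most $R_0$. By (5), (6) and Lemma 2,
$$g_A(z)\le\delta\,\frac{\|z\|^2}{\|z\|_1}\le(2/3)^{2q}.\qquad∎$$

### 4.3 Tightness and NP-hardness

It remains to supply the steps.

The *scalar step* is defined for $t\ge1$ with $e^t$ rational. Each of its spaces is a single point, with masses $\mu_0=1$ and $\mu_1=e^{2t}$. Set $K=e^{-t}$ and $P=0$. The defect vanishes identically, and the load is $2+e^t+e^{-t}$. Since
$$|\psi(s)-\psi(s-t)-t\psi'(s)|\le t^2\kappa^2/2,$$
the step has drift $(t,0,1+t^2)$.

For hardness we use a step that erases coordinates of a long code. A valid codeword becomes sparser under erasure, but its nonzero entries keep their size. A linear function with no large coefficient instead shrinks by about $e^{-t}$. The following lemma is proved in Appendix C.

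**Lemma 6.** *Fix $\theta>0$ and $t\ge1$ with $e^t$ rational. There are a constant $C$ and a polynomial-time map from 3SAT formulas to steps of load $3+e^{2t}+\theta$ such that:*

1. *If the formula is satisfiable, some $f\ne0$ has $\mathcal E(f)=0$, with $f$ and $Kf$ taking values in $\{0,\pm1\}$.*
2. *If it is unsatisfiable, the step has drift $(t,\theta,C)$.*

*All masses and matrix entries lie in a fixed finite set of rationals. Each row and column of $K$ and $P$ has boundedly many nonzero entries.*

*Proof of Theorem 2.* Fix $t=\ln3$. For (a), use the scalar step. For (b), use Lemma 6 with $\theta=\nu_0/2$. In both cases $\Lambda$ and $C$ are independent of $\varepsilon$.

As $\varepsilon\to0$, choose a rational number
$$
\delta=(1+o(1))\Lambda\varepsilon\qquad\text{with}\qquad\delta(1-\delta)\ge\Lambda\varepsilon, \tag{8}
$$
and form the layered template $A$. For fixed $\varepsilon$, the number of layers is constant. So $A$ has polynomial size and satisfies the finiteness conditions of Lemma 3.

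Lemma 4 gives $\lambda(A)\ge\varepsilon$ in (a), and $g(A)\ge\varepsilon$ in (b) when the formula is satisfiable. For small $\varepsilon$ we have $\nu\le\nu_0$. Proposition 1 then gives $g(A)\le e^{-\Omega(1/\sqrt\varepsilon)}$ in (a), and in (b) when the formula is unsatisfiable.

In (a), negate the variables on odd layers. This makes every entry nonpositive and changes neither $g$ nor $\lambda$. For (c), construct the template of (b) with $2\varepsilon$ in place of $\varepsilon$, and apply Lemma 3(2). In all cases, finish with Lemma 3(1), taking $s$ sufficiently large in terms of $\varepsilon$. ∎

**Corollary 1.** *The gain ratio, Normalized QP-Ratio, QP-Ratio and the polarity of two conflicting groups are NP-hard to approximate within any constant factor.*

*Proof.* On a regular ordinary graph, these objectives differ only by scaling. The gap $\varepsilon e^{c/\sqrt\varepsilon}$ in Theorem 2(c) is unbounded as $\varepsilon\to0$. ∎

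## 5 EXTENSION: THE EXACT CONSTANTS

Proposition 1 tests the scale of $z$ against a single moment. A test function matched to the window of Algorithm 1 gives a sharper bound on the same instances.

**Proposition 2.** *For every $0<b<\pi$, there is $\nu_b>0$ with the following property. If a step has drift $(t,\theta,C)$ and $\nu\le\nu_b$, its layered template satisfies*
$$g(A)\le e^{-bt/\sqrt\delta}.$$

*Proof.* Choose $a>1$ with $ab<\pi$. Let $\chi$ be a nondecreasing $C^2$ function that equals $\tan(a(y+b/2))$ on $[-b,0]$ and whose derivative has compact support. Let $B$ bound $|\chi|$, $|\chi'|$ and $|\chi''|$. For all $y\le0$,
$$
\chi'(y)\ge a\big(1+\chi(y)^2\big)-a(1+B^2)\,\mathbf 1[y<-b].
$$
Let $|z|\le1$ and $z^TAz>0$. Lemma 5 gives $\mathbb E\chi'(Y)\le1+\mathbb E\chi(Y)^2+B\nu$. Comparing the two inequalities,
$$
a(1+B^2)\,\mathbb P[Y<-b]\ge a-1-B\nu.
$$
For small $\nu_b$, the probability is at least some $p_b>0$ depending only on $b$. Since $\delta\le\nu^2$, we may also assume $\delta\le p_b$. Then
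$$
\frac{\|z\|_1}{\|z\|^2}=\mathbb Ee^{-S}\ge p_b\,e^{bt/\sqrt\delta},
\qquad\text{so}\qquad
g_A(z)\le\delta\,\frac{\|z\|^2}{\|z\|_1}\le e^{-bt/\sqrt\delta}.\qquad∎
$$

**Theorem 3.** *Theorem 2(a) holds for every $c<c_0$, Theorem 2(b) for every $c<c_1$, and Theorem 2(c) for every $c<c_1/\sqrt2$. In each case, $\varepsilon$ must be sufficiently small in terms of $c$.*

*Proof.* Repeat the proof of Theorem 2 with Proposition 2 in place of Proposition 1. By (8), the upper bound on $g(A)$ becomes
$$
\exp\Big(-(1-o(1))\,\frac{bt}{\sqrt{\Lambda}}\cdot\frac1{\sqrt\varepsilon}\Big).
$$
It suffices to arrange $bt/\sqrt\Lambda>c$.

For (a), the load is $2+e^t+e^{-t}$. Choose $b$ close to $\pi$, and $t$ close to the first maximizer in (2) with $e^t$ rational.

For (b), the load is $3+e^{2t}+\theta$. Choose $b$ and $t$ in the same way, using the second maximizer. Then choose $\theta\le\nu_b/2$ small enough. This fixes the constant $C$ of Lemma 6, and $\nu\le\nu_b$ holds for all small $\varepsilon$.

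In (c), replacing $\varepsilon$ by $2\varepsilon$ divides the constant by $\sqrt2$. ∎

**Remark 1.** By Theorems 1 and 3, the best polynomial-time guarantee for Normalized QP-Ratio at optimum $\varepsilon$ is $\exp(-(c_1+o(1))/\sqrt\varepsilon)$, unless $\mathrm P=\mathrm{NP}$. The constraints $|X_{ij}|\le X_{ii}$ improve the constant from $c_0$ to $c_1$, and no further polynomial-time strengthening improves it again.

## 6 CONCLUSION

We determined the worst-case relation between the eigenvalue and the gain ratio, and the polynomial-time approximation curve of Normalized QP-Ratio. In both cases the exponent is exact to first order as $\varepsilon\to0$.

For ordinary graphs, the eigenvalue bound is sharp, but the computational constant is only located in $[c_1/\sqrt2,\,c_1]$. Finding its value remains open. So does finding the lower-order terms, since we did not optimize the factor $\varepsilon^4$. Our results also do not determine the best approximation factor as a function of $n$.

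## A From templates to graphs

**Proof of Lemma 3.** *Part 1.* Scale $A$ to have integer entries. Split index $i$ into $d_i$ copies, and give each pair of copies of $i$ and $j$ the entry $A_{ij}/(d_id_j)$. Every degree is now 1.

A vector with average $z_i$ on the copies of $i$ has quadratic form $z^TAz$ and $\ell_1$-norm at least $\sum_id_i|z_i|$. Equality holds when the vector is constant on each set of copies. So $g$ is unchanged and $\lambda$ does not decrease. After scaling again, we may assume that $A$ is integral and all degrees equal $d$.

Choose a prime $p\ge s\max_{i,j}|A_{ij}|$. For $0\le k\le p$, let $H_k$ be the graph on $\mathbb F_p^2$ joining two distinct points when the line through them has slope in $\{0,\dots,k-1\}$. This Cayley graph is $k(p-1)$-regular. A nontrivial character is constant along exactly one direction, so its eigenvalue is $p-k$ or $-k$.

Let $G$ have blocks $G_{ij}=\operatorname{sign}(A_{ij})H_{s|A_{ij}|}$. It is a signed graph of degree $s(p-1)d$, and it is ordinary if $A$ has no positive entry. Let $x$ have entries in $[-1,1]$, with blocks $x_i$ of average $z_i$. Then
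$$
\big|x^TGx-s(p-1)p^2\,z^TAz\big|\le p\sum_{i,j}|A_{ij}|\,\|x_i\|_2\|x_j\|_2\le pd\,\|x\|_1,
$$
and $\|x\|_1\ge p^2\|z\|_1$. Dividing by $s(p-1)d\|x\|_1$ gives $g(G)\le g(A)+2/s$. For vectors constant on each block the error vanishes, which gives both lower bounds.

*Part 2.* Let $N=|A|+D$, with absolute values taken entrywise. This matrix is positive semidefinite by diagonal dominance. Define
$$
A'=\frac14\begin{pmatrix}A-N&-A-N\\-A-N&A-N\end{pmatrix}.
$$
Its entries are nonpositive, and both copies of $i$ have degree $d_i$.

At a vector $(z,z')$, put $u=(z-z')/2$ and $v=(z+z')/2$. The quadratic form is $u^TAu-v^TNv\le u^TAu$, and the denominator is at least $2\sum_id_i|u_i|$. Both are equalities when $z'=-z$. Hence $g(A')=g(A)/2$.

Under the finiteness assumptions, every scaling factor and blow-up size above is bounded by a constant. ∎

## B Linear systems with spread solutions

We use two published results.

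- **Gap 3SAT-5** (Feige, 1998). There are $\eta>0$ and a polynomial-time reduction from 3SAT to formulas in which each clause has three distinct variables and each variable occurs in five clauses. It preserves satisfiability. In the unsatisfiable case, every assignment violates at least an $\eta$ fraction of the clauses.
- **Expanders** (Alon, 2021). For some constant degree, regular simple graphs with spectral gap bounded below by a positive constant can be constructed in polynomial time, on every sufficiently large number of vertices.

**Lemma 7.** *For every $\gamma>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from 3SAT formulas to pairs $(V,\Gamma)$ as follows. The matrix $\Gamma$ acts on vectors $w=(w_v)_{v\in V}$ with $w_v\in\mathbb R^\Sigma$. Its entries lie in $\{0,\pm1\}$, with boundedly many nonzero entries per row and column.*

1. *If the formula is satisfiable, then $\Gamma w=0$ for some $w$ whose blocks are all standard basis vectors.*
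2. *If it is unsatisfiable, then every $w$ satisfies*
$$\sum_v\|w_v\|_\infty^2\le\gamma\|w\|_2^2+2\|\Gamma w\|_2^2.$$

*Proof.* A map $\pi$ between label sets acts on vectors by summing over fibers: $(\pi w)(b)=\sum_{a:\pi(a)=b}w(a)$.

**(i) The base graph.** Take the clauses of a Gap 3SAT-5 formula as vertices. Each has seven labels, namely its satisfying assignments.

For each variable, join every two clauses containing it by an edge $e=\{u,v\}$. Let $\pi_{e,u},\pi_{e,v}:[7]\to\{0,1\}$ read the value of that variable. Add the edges of an expander, with both maps identically zero. The resulting multigraph is regular and has constant degree.

In the unsatisfiable case, every labeling makes the two maps disagree on a constant fraction $\eta'$ of the edges. Indeed, give each variable the value specified by one of its clauses. Every violated clause then meets an edge on which the maps disagree.

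Define
$$
(Tf)_v=\sum_af_v(a),\qquad (Hf)_e=\tfrac12(\pi_{e,u}f_u+\pi_{e,v}f_v).
$$
Squared norms of these objects average over vertices or edges and sum over labels. We claim that, in the unsatisfiable case, there is an absolute constant $\alpha<1$ with
$$
\|Hf\|\le\alpha\|Tf\|\qquad\text{for all }f\ge0. \tag{9}
$$

Fix $y=Tf$. By convexity, we may assume that each $f_v$ is supported on one label. The difference $\Xi=\|Tf\|^2-\|Hf\|^2$ is then an average over edges. An agreeing edge contributes $(y_u-y_v)^2/4$, and a disagreeing edge contributes $(y_u^2+y_v^2)/4$.

Both contributions are at least $(y_u-y_v)^2/4$, so expansion gives $\operatorname{Var}(y)=O(\Xi)$. Let $\bar y$ be the mean of $y$. Averaging $\bar y^2\le2y_u^2+2(y_u-\bar y)^2$ over the endpoints of disagreeing edges gives
$$\eta'\bar y^2\le4\Xi+2\operatorname{Var}(y).$$
Hence $\|Tf\|^2=\bar y^2+\operatorname{Var}(y)=O(\Xi)$, which proves (9).

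**(ii) Repetition.** Choose $\tau\in(0,1)$ with $72\tau^2\le\gamma$. Then choose $m$ with $\alpha^m\le\tau^2$, and $k\ge m7^{5m}/\tau^6$. Let $V$ consist of all $k$-tuples of clauses, and let $\Sigma=[7]^k$.

A *check* $c$ consists of an $m$-set $I\subseteq[k]$, an edge for each coordinate in $I$, and a clause for each other coordinate. Its $2^m$ *neighbors* $v\in V$ arise by choosing an endpoint of each edge. The map $\pi_{c,v}$ applies the base maps on $I$ and the identity elsewhere. Its fibers have size at most $7^m$.

Let $\Gamma w$ list the differences $\pi_{c,v}w_v-\pi_{c,v'}w_{v'}$, over all checks and all ordered pairs of their neighbors. The sparsity claim and statement 1 follow directly.

Assume now that the formula is unsatisfiable. Define $(\mathbf Hw)_c=\mathbb E_{v\sim c}\,\pi_{c,v}w_v$. For fixed $I$, this is a tensor product of $m$ copies of $H$ and $k-m$ identities. These operators and $T$ preserve nonnegativity, and $\|f\|\le\|Tf\|$ for $f\ge0$. We may therefore replace the factors by $T$ one at a time, using (9), to obtain
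$$
\|\mathbf Hf\|\le\tau^2\big(\mathbb E_v\|f_v\|_1^2\big)^{1/2}\qquad\text{for }f\ge0. \tag{10}
$$

**(iii) Signed vectors.** Normalize $\mathbb E_v\|w_v\|_2^2=1$. Write $w_v=p_v+r_v$, where $p_v$ keeps the entries of magnitude greater than $\tau\|w_v\|_2$. Then $\|p_v\|_1\le\|w_v\|_2/\tau$.

Draw a uniform check $c$ and a uniform neighbor $v$. By regularity, $v$ is uniform and independent of $I$. Call $(c,v)$ *good* if $\pi_{c,v}$ is injective on
$$J_v=\{a:|w_v(a)|>\tau7^{-m}\|w_v\|_2\}.$$
We have $|J_v|\le7^{2m}/\tau^2$, and two distinct labels collide with probability at most $m/k$. So, given $v$, the pair is bad with probability at most $\tau^27^{-m}$.

For a good pair,
$$
\|w_v\|_\infty\le\|\pi_{c,v}w_v\|_\infty+\tau\|w_v\|_2,\qquad\|\pi_{c,v}r_v\|_\infty\le2\tau\|w_v\|_2.
$$
For every pair, $\|\pi_{c,v}r_v\|_\infty\le7^{m/2}\|w_v\|_2$.

For a vector $Z$ depending on $(c,v)$, let $\mathcal N(Z)=(\mathbb E\|Z\|_\infty^2)^{1/2}$. The preceding bounds give
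$$
\mathcal N(w_v)\le\mathcal N(\pi_{c,v}w_v)+2\tau,\qquad
\mathcal N((\mathbf Hr)_c)\le\mathcal N(\pi_{c,v}r_v)\le3\tau.
$$
Applying (10) to $|p|$ gives $\mathcal N((\mathbf Hp)_c)\le\tau$. Finally, there are at least $|V|$ triples $(c,v,v')$, so Jensen's inequality gives
$$\mathcal N\big(\pi_{c,v}w_v-(\mathbf Hw)_c\big)\le\|\Gamma w\|_2/\sqrt{|V|}.$$
By the triangle inequality, $\mathcal N(w_v)\le6\tau+\|\Gamma w\|_2/\sqrt{|V|}$. Squaring and multiplying by $|V|$ proves statement 2. ∎

## C The erasure step

**Proof of Lemma 6.** Put $\rho=e^{-2t}$.

**(i) One block.** For a finite alphabet $\Sigma$, let $x$ be uniform on $\{\pm1\}^\Sigma$. Obtain $y$ by keeping each coordinate independently with probability $\rho$, and setting it to zero otherwise. Give the $x$-space its probability measure, and give the $y$-space $\rho^{-1}$ times its probability measure.

For odd functions $u$, define $(Ku)(y)=\mathbb E[u(x)\mid y]$. In the Fourier expansion,
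$$
\|Ku\|^2=\sum_{|I|\text{ odd}}\rho^{|I|-1}\,\hat u(I)^2.
$$
Thus $K$ is a contraction, and it preserves the norm exactly on linear functions. Write $u^{(1)}\in\mathbb R^\Sigma$ for the vector of degree-one coefficients.

For $\|u\|=1$, define
$$\Delta(u)=\int u^2\ln|u|-\int(Ku)^2\ln|Ku|.$$
If $u$ is linear, put $u'=\rho^{-1/2}Ku$. Then
$$
\Delta(u)-t=\mathbb E[u^2\ln|u|]-\mathbb E[u'^2\ln|u'|].
$$
Both $u$ and $u'$ are sums of independent centered variables, with variance 1 and fourth moment at most $3+1/\rho$. So the difference is bounded independently of $\Sigma$.

Along any sequence with $\|u^{(1)}\|_\infty\to0$, both variables converge in distribution to a standard Gaussian, by Lindeberg's theorem. The fourth-moment bound gives uniform integrability, so the difference tends to zero. Hence there is $C_1=C_1(\theta,\rho)>0$, **independent of $\Sigma$**, such that every linear unit $u$ satisfies
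$$
|\Delta(u)-t|\le\theta/4+C_1\|u^{(1)}\|_\infty^2.
$$

Now apply Lemma 7 with $\gamma=\theta/(2C_1)$. This fixes $\Sigma$, and constants below may depend on it. The function $\Delta$ is continuous on the compact sphere of odd unit functions, and $1-\|Ku\|^2$ vanishes there only at linear functions. By compactness, there is $C_2$ such that every odd unit $u$ satisfies
$$
|\Delta(u)-t|\le\theta/2+C_1\|u^{(1)}\|_\infty^2+C_2\big(1-\|Ku\|^2\big). \tag{11}
$$

**(ii) The step.** Take one block for each $v\in V$, and let $K$ act on each block separately. To enforce oddness, keep one representative of each pair $\{x,-x\}$ and $\{y,-y\}$, with the combined mass of the pair. Discard $y=0$, where odd functions vanish. Functions on the resulting spaces $\Omega_0$ and $\Omega_1$ are exactly families of odd functions, with the same norms and the same values of $\Phi_\psi$.

Since $K$ is a conditional expectation, we may take $a_1=1$ and $a_2=1/\rho$ in Definition 2. Passing to representatives does not increase these bounds.

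For $f=(f_v)$, let $f^{(1)}=(f_v^{(1)})$ and set
$$P(f)=\beta\|\Gamma f^{(1)}\|_2^2.$$
The blocks have constant size, and $\Gamma$ has bounded absolute row and column sums. A small enough rational constant $\beta>0$ therefore gives $a_3=\theta$. The load is $3+e^{2t}+\theta$, and the finiteness claims hold.

**(iii) Satisfiable formulas.** Lemma 7 supplies labels $a(v)$ whose basis vectors lie in $\ker\Gamma$. Take $f_v(x)=x_{a(v)}$. Then $(Kf_v)(y)=y_{a(v)}$ and $\mathcal E(f)=0$, as required.

**(iv) Unsatisfiable formulas.** Let $\psi$ and $\kappa$ be as in Definition 3. Write each nonzero block as $f_v=r_vu_v$, with $r_v>0$ and $\|u_v\|=1$. Taylor expansion of $\psi$ and $\psi'$ at $\ln r_v$ gives
$$
\frac{\Phi_\psi(f_v)-\Phi_\psi(Kf_v)-t\,\Phi_{\psi'}(f_v)}{r_v^2}
=\psi(\ln r_v)\big(1-\|Ku_v\|^2\big)+\psi'(\ln r_v)\big(\Delta(u_v)-t\big)+O(\kappa^2).
$$
The remainder is uniform because $u_v$ and $Ku_v$ are uniformly bounded, and $s^2|\ln|s||$ and $s^2\ln^2|s|$ are bounded on bounded sets.

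Summing over $v$, the left-hand side of (7) is at most
$$
\mathcal E(f)+\kappa\sum_vr_v^2\,|\Delta(u_v)-t|+O(\kappa^2)\|f\|^2.
$$
By (11), Lemma 7 and $\|f^{(1)}\|_2\le\|f\|$,
$$
\sum_vr_v^2\,|\Delta(u_v)-t|
\le\frac\theta2\|f\|^2+C_1\Big(\gamma\|f\|^2+\frac2\beta P(f)\Big)+C_2\,\mathcal E(f)
\le\theta\|f\|^2+\Big(\frac{2C_1}\beta+C_2\Big)\mathcal E(f).
$$
Since $\kappa\le1$, inequality (7) follows with a constant $C$ depending only on $t$ and $\theta$. ∎
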